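# Total curvature of the efficient frontier in bicriteria linear fractional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geoffrion's proper efficiency bounds the gain-to-loss ratios at one efficient solution. This paper asks how much these ratios can oscillate along the whole efficient frontier of a linear fractional problem with two criteria and $p$ linear inequality constraints. The oscillation is measured by the total curvature $T$ of the frontier, which is at most $\pi/2$ if the denominators coincide. Let $\kappa$ be the supremum of the quotient of the two denominators over the constraint set, divided by its infimum. We prove that $T\le 16(p+4)(1+\ln\kappa)$ in any number of variables. This is sharp up to an absolute factor whenever $p\ge 80$ and $2^{-p/8}\le\ln\kappa\le 2^{p/8}$. On an unbounded constraint set, $\kappa$ may be infinite. For integer data, we obtain a bound which is polynomial in the input length and requires no boundedness. For unrestricted real data, the worst case is $2^{\Theta(p)}$. The lower bounds hold even for problems whose efficient solutions are all proper with the common Geoffrion constant 13.

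**Keywords** Linear fractional vector optimization · Efficient frontier · Gain-to-loss ratio · Total curvature · Unbounded constraint set · Extended formulation

**Mathematics Subject Classification** 90C29 · 90C32 · 90C31

## 1 Introduction

Geoffrion [8] called an efficient solution proper if the gain in one criterion per unit of loss in a suitable other criterion is bounded. For *linear fractional vector optimization problems* (LFVOPs), Choo [4] proved that boundedness of the constraint set makes every efficient solution proper. Chew and Choo [3] showed that this fails on unbounded sets. Huong, Yao and Yen [10] gave conditions on the recession cone which restore properness. Further conditions for properness and improperness were obtained in [11,12].

These results treat one efficient solution at a time. A decision maker who moves along the efficient frontier meets a whole sequence of gain-to-loss ratios. If two criteria have the same denominator, as in [10, Proposition 4.2], the sequence is monotone. Otherwise it may rise and fall, because the quotient of the denominators enters the ratio (see the proof of [10, Theorem 3.1]). This suggests the following question.

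*How much can the gain-to-loss ratio oscillate along the efficient frontier, and how does the answer depend on the mismatch between the denominators?*

The ratio is the absolute slope of a chord of the frontier. Its total oscillation, measured by angles, is therefore the total curvature $T$ of the frontier.

The closest earlier results describe the pieces of the frontier. Choo and Atkins [5] represented the bicriteria frontier as the image of finitely many line segments. Malivert and Popovici [15] described it as a piecewise linear fractional curve. Counting the pieces gives only an exponential bound for $T$, since their number can be exponential already for linear criteria (Murty [17]). We know of no better bound in the literature.

We show that, for two criteria and $p$ constraints, $T=O(p(1+\ln\kappa))$, where $\kappa$ is the factor by which the quotient of the denominators varies on the constraint set. For $p\ge80$, this order is attained throughout the range $2^{-p/8}\le\ln\kappa\le2^{p/8}$. Thus an exponentially small mismatch of the denominators already raises the worst case from at most $\pi/2$ to order $p$. Without a restriction on $\kappa$, the curvature can be exponential in $p$. For integer data it is nevertheless polynomial in the input length, even if $\kappa=+\infty$.

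There is a parallel with the central path of linear programming. Deza, Terlaky and Zinchenko [7] conjectured that its total curvature is at most linear in the number of constraints, and Allamigeon et al. [1] found exponential examples with very large coefficients. Our proofs do not use those results. The upper bounds start from the variational inequality for efficient solutions, whose skew-symmetric structure was exploited by Yen and Phuong [18] and Hieu [9]. The lower bounds adapt the reflection technique of Ben-Tal and Nemirovski [2], developed by Kaibel and Pashkovich [13]. We reflect numerators and denominators separately and apply a projective change of one criterion after each doubling.

Section 2 contains definitions and lemmas, and Sect. 3 the upper bounds. Section 4 treats an example, proves sharpness, and derives estimates for more than two criteria. Open questions are listed in Sect. 5.

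## 2 Preliminaries

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ be nonempty, where $C\in\mathbb R^{p\times n}$ and $d\in\mathbb R^p$. For $i=1,\dots,m$, let
$$f_i=P_i/Q_i,\qquad P_i(x)=a_i^Tx+\alpha_i,\qquad Q_i(x)=b_i^Tx+\beta_i,$$
with $Q_i>0$ on $K$. We study the problem
$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in K.$$
A point $x\in K$ is *efficient* if no $x'\in K$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. The efficient points form the set $E$, and $f(E)$ is the *efficient frontier*. **Except in Sect. 4.3, we assume that $m=2$.**

A point $\bar x\in E$ is *properly efficient with constant $M$* if
$$f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big)$$
whenever $x\in K$, $\{i,j\}=\{1,2\}$ and $f_i(x)<f_i(\bar x)$.

A *chain* is a sequence $x^0,\dots,x^N$ in $E$ along which $f_1$ strictly increases. Then $f_2$ strictly decreases. The *gain-to-loss ratio* of a chain $x,x'$ is
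$$A(x,x')=\frac{f_2(x)-f_2(x')}{f_1(x')-f_1(x)}>0 .$$

**Definition 2.1** The *total curvature* of the efficient frontier is
$$T=\sup\ \sum_{k=1}^{N-1}\big|\arctan A(x^{k},x^{k+1})-\arctan A(x^{k-1},x^{k})\big|, \tag{2.1}$$
where the supremum is over all chains. If $E=\emptyset$, we put $T=0$.

This is Milnor's definition by inscribed polygons [16]. For a piecewise smooth curve, it gives the integral of the absolute curvature plus the turning angles at the corners. It also applies to the disconnected frontiers which arise when $K$ is unbounded.

**Definition 2.2** Put $r=Q_1/Q_2$ and $\rho=\ln r$. The *spread of the denominators* is $\kappa=\sup_K r/\inf_K r\in[1,+\infty]$.

**Remark 2.3** The spread is finite if and only if there is no recession direction $v$ of $K$ for which exactly one of $b_1^Tv$, $b_2^Tv$ vanishes. Indeed, along such a direction $r$ tends to $0$ or $+\infty$. Conversely, let $K$ be generated by finitely many points $u^l$ and directions $v^l$. Then $Q_1(x)$ and $Q_2(x)$ are combinations, with the same nonnegative coefficients, of the numbers $Q_i(u^l)>0$ and $b_i^Tv^l\ge0$. If the zeros match, their quotient is bounded above and away from zero.

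Put $z(x)=(Q_1(x),P_1(x),Q_2(x),P_2(x))$. We also use $Q_1,P_1,Q_2,P_2$ for the coordinates of $\mathbb R^4$. Define the skew-symmetric forms
$$\omega_i(z,z')=Q_i(z)P_i(z')-P_i(z)Q_i(z'),$$
and write $\omega_i(x,x')$ for $\omega_i(z(x),z(x'))$. Then
$$\omega_i(x,x')=Q_i(x)Q_i(x')\big(f_i(x')-f_i(x)\big).$$
The standard optimality condition ([14, Theorem 8.1]; see also [10, (2.1)]) takes the following form: *a point $x\in K$ is efficient if and only if there is $\theta>0$ such that*
$$\omega_1(x,x')+\theta\,\omega_2(x,x')\ge0\qquad\forall x'\in K. \tag{2.2}$$
We call $\theta$ a *multiplier* of $x$.

**Lemma 2.4** *Let $x,x'$ be a chain with multipliers $\theta,\theta'$. Then*
$$A(x,x')=\frac{r(x)r(x')}{\vartheta}\quad\text{for some }\vartheta\text{ with }\theta\le\vartheta\le\theta' .$$
*If the same constraints are active at $x$ and at $x'$, then $\theta=\theta'$.*

*Proof* We have $\omega_1(x,x')>0>\omega_2(x,x')$. Put $\vartheta=-\omega_1(x,x')/\omega_2(x,x')$, which equals $r(x)r(x')/A(x,x')$. Condition (2.2) at $x$ gives $\theta\le\vartheta$. By skew-symmetry, condition (2.2) at $x'$ gives $\vartheta\le\theta'$.

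If the active constraints agree, the segment $[x,x']$ can be prolonged in $K$ beyond both ends. The affine function $\omega_1(x,\cdot)+\theta\omega_2(x,\cdot)$ is nonnegative on the longer segment and vanishes at its interior point $x$. So it vanishes at $x'$, and $\theta=\vartheta$. Similarly, $\theta'=\vartheta$. $\square$

For a chain $x^0,\dots,x^N$, fix multipliers $\theta_k$ and write
$$w_k=\ln\theta_k,\qquad \rho_k=\rho(x^k),\qquad \lambda_k=\ln A(x^{k-1},x^k).$$
By Lemma 2.4, *the sequence $(w_k)$ is nondecreasing and takes at most $2^p$ values*, and
$$\lambda_k=\rho_{k-1}+\rho_k-\eta_k\quad\text{with } w_{k-1}\le\eta_k\le w_k. \tag{2.3}$$
In particular, if $\kappa=1$, then $(\lambda_k)$ is nonincreasing and $T\le\pi/2$. In general, we have to control the oscillation of $\rho$.

**Lemma 2.5** *For a chain $x^0,x^1,x^2$,*
$$\min\{\rho_0,\rho_2\}-(w_2-w_0)\le\rho_1\le\max\{\rho_0,\rho_2\}+(w_2-w_0).$$
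*Consequently,*
$$|\rho_1-\rho_0|+|\rho_2-\rho_1|\le|\rho_2-\rho_0|+2(w_2-w_0). \tag{2.4}$$

*Proof* The ratio $A(x^0,x^2)$ is a convex combination of $A(x^0,x^1)$ and $A(x^1,x^2)$. So one of the latter is at most $A(x^0,x^2)$. The three numbers $\vartheta$ given by Lemma 2.4 lie in $[\theta_0,\theta_2]$. Hence $A(x^0,x^1)\le A(x^0,x^2)$ implies $\rho_1\le\rho_2+w_2-w_0$, while $A(x^1,x^2)\le A(x^0,x^2)$ implies $\rho_1\le\rho_0+w_2-w_0$. The lower estimate follows in the same way, because one of the two ratios is at least $A(x^0,x^2)$. $\square$

**Lemma 2.6** *Every chain satisfies*
$$\sum_{k=1}^N|\rho_k-\rho_{k-1}|\le|\rho_N-\rho_0|+2(p+1)(w_N-w_0). \tag{2.5}$$

*Proof* We first show by induction on $L$ that, if $N\le2^L$, then (2.5) holds with $L$ in place of $p+1$. This is clear for $N\le1$. Otherwise, split the chain at $s=\lfloor N/2\rfloor$. Each part has at most $2^{L-1}$ steps, so the sum is at most
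$$|\rho_s-\rho_0|+|\rho_N-\rho_s|+2(L-1)(w_N-w_0).$$
Applying (2.4) to $x^0,x^s,x^N$ completes the induction.

Now take any chain. If $w_{k-1}=w_{k+1}$, then by (2.4) and the triangle inequality, deleting $x^k$ changes neither side of (2.5). After all such deletions, each value of $w$ occurs at most twice. At most $2^{p+1}$ points remain, and the first part applies with $L=p+1$. $\square$

The last lemma bounds the multipliers in terms of the data. It will replace the assumption $\kappa<+\infty$.

**Lemma 2.7** *Suppose that all entries of $C,d,a_i,\alpha_i,b_i,\beta_i$ are integers of absolute value at most $H$, where $H\ge1$. Put $Z=((n+1)H)^{n+1}$. If $x,x'$ is a chain with multipliers $\theta,\theta'$, then $\theta\le2Z^2$ and $\theta'\ge(2Z^2)^{-1}$.*

*Proof* The cone $\widehat K=\{(u,u_0):Cu\le u_0d,\ u_0\ge0\}$ is the closure of the cone generated by $K\times\{1\}$. Intersect it with each orthant and apply Cramer's rule to the extreme rays. This shows that $\widehat K$ is generated by finitely many integer vectors with entries of absolute value at most $n!H^n$.

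Let $\Gamma\subset\mathbb R^4$ be the image of $\widehat K$ under the homogenization of the map $z$. It has a finite set of integer generators with entries of absolute value at most $Z$. Every homogeneous linear inequality valid on $z(K)$ is valid on $\Gamma$. In particular, $Q_1\ge0$ on $\Gamma$.

Put $y=f(x)$ and $y'=f(x')$. Choose $t\in(y_1,y_1')$ different from the value of $P_1/Q_1$ at every generator with $Q_1\neq0$. Consider the linear program
$$\text{Minimize } P_2(z)\quad\text{subject to } z\in\Gamma,\quad P_1(z)=tQ_1(z),\quad Q_2(z)=1 .$$
It has a feasible point with value less than $y_2$, because $f_1$ takes the value $t$ on the open segment $(x,x')$, where $f_2<y_2$. By (2.2) at $x$ and $x'$, every feasible $z$ satisfies
$$P_2(z)\ge y_2-\frac{r(x)}{\theta}(t-y_1)Q_1(z),\qquad P_2(z)\ge y_2'+\frac{r(x')}{\theta'}(y_1'-t)Q_1(z). \tag{2.6}$$
The second inequality shows that the optimal value $\tau$ is finite.

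In terms of the coefficients of the generators, this is a linear program in standard form with two equations. So it has an optimal solution $\bar z=se+s'e'$, where $e,e'$ are generators and $s,s'\ge0$. Since $\tau<y_2$, the first inequality in (2.6) gives $Q_1(\bar z)>0$. The second then gives $\tau>y_2'$.

By linear programming duality, there is $\mu\in\mathbb R$ such that
$$\ell:=\mu(P_1-tQ_1)+P_2-\tau Q_2\ge0\quad\text{on }\Gamma .$$
Evaluation at $z(x')$ shows that $\mu>0$. With $\bar\theta=Q_1(\bar z)/\mu$, we have
$$\bar\theta\,\ell=\omega_1(\bar z,\cdot)+\bar\theta\,\omega_2(\bar z,\cdot).$$
The first paragraph of the proof of Lemma 2.4 now applies to the pairs $z(x),\bar z$ and $\bar z,z(x')$. It yields $\theta\le\bar\theta\le\theta'$.

By the choice of $t$, the vector $(Q_1,P_1)(\bar z)$ is not a multiple of $(Q_1,P_1)(e)$ or of $(Q_1,P_1)(e')$. Hence $s,s'>0$ and $\omega_1(e,e')\ne0$. From $\ell(\bar z)=0$ we get $\ell(e')=0$, that is, $\omega_1(e,e')+\bar\theta\omega_2(e,e')=0$. Thus $\bar\theta$ is a quotient of two nonzero integers of absolute value at most $2Z^2$. $\square$

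## 3 Upper bounds for the total curvature

Put $h(\lambda)=\arctan e^\lambda$. The terms in (2.1) are $|h(\lambda_{k+1})-h(\lambda_k)|$. The function $h$ is increasing with values in $(0,\pi/2)$, and
$$h'(\lambda)=\frac1{2\cosh\lambda}\le\min\{1/2,\ e^{-|\lambda|}\}.$$

We begin with bounds which do not involve the number of variables.

**Theorem 3.1** *For every bicriteria problem* (VP) *with $p$ constraints, $T\le2^{p+1}\pi$. If $\kappa<+\infty$, then also*
$$T\le16(p+4)(1+\ln\kappa). \tag{3.1}$$

*Proof* Fix a chain. On a part of it where $w$ is constant, $(\rho_k)$ is monotone by Lemma 2.6, so $(\lambda_k)$ is monotone by (2.3). There are at most $2^p$ maximal such parts, and fewer than $2^p$ indices $k$ with $w_{k-1}<w_k$. Hence $(\lambda_k)$ splits into fewer than $2^{p+1}$ monotone runs. Each run, and each passage to the next run, contributes at most $\pi/2$ to (2.1). This proves the first bound.

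Now let $\kappa<+\infty$ and put $\Lambda=1+\ln\kappa$. Multiplying $P_1$ and $Q_1$ by the same positive constant, we may assume that $0\le\rho\le\ln\kappa$ on $K$. For $j\in\mathbb Z$, let
$$B_j=\{k:\ j\Lambda\le\eta_k<(j+1)\Lambda\}.$$
As $(\eta_k)$ is nondecreasing, these sets are consecutive blocks of indices. By (2.3), $|\lambda_k+j\Lambda|\le2\Lambda$ for $k\in B_j$. On the interval $\{\lambda:|\lambda+j\Lambda|\le2\Lambda\}$ we have $h'\le\gamma_j:=\min\{1/2,e^{2-|j|}\}$. Note that
$$\sum_{j\in\mathbb Z}\gamma_j=\frac52+\frac2{e-1}<4 .$$

Suppose that $B_j=\{s,\dots,t\}$ with $s<t$. Then $w_{t-1}-w_s\le\eta_t-\eta_s\le\Lambda$. Apply Lemma 2.6 to $x^s,\dots,x^{t-1}$, and bound the two outer steps by $\Lambda$ each. This gives
$$\sum_{k=s}^{t}|\rho_k-\rho_{k-1}|\le(2p+5)\Lambda .$$
By (2.3), it follows that
$$\sum_{k=s}^{t-1}|h(\lambda_{k+1})-h(\lambda_k)|\le\gamma_j(4p+11)\Lambda .$$

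If $k\in B_j$ and $k+1\in B_{j'}$ with $j<j'$, then
$$|h(\lambda_{k+1})-h(\lambda_k)|\le2\Lambda\gamma_j+\big[h(-j\Lambda)-h(-j'\Lambda)\big]+2\Lambda\gamma_{j'} .$$
The bracketed terms telescope to at most $\pi/2$, and each block occurs in at most two such passages. Therefore the sum in (2.1) is at most
$$\pi/2+4(4p+15)\Lambda\le16(p+4)\Lambda. \qquad\square$$

The estimate (3.1) says nothing when $\kappa=+\infty$, as in [10, Example 2.6]. The next theorem needs no condition on the recession cone.

**Theorem 3.2** *Suppose that all data of a bicriteria problem* (VP) *are integers of absolute value at most $H$, where $H\ge1$. Then, whether or not $K$ is bounded,*
$$T\le10(p+2)(n+1)\ln\big((n+1)H\big).$$

*Proof* Delete the first and last points of a given chain. This decreases the sum in (2.1) by at most $\pi$. By Lemma 2.7, the values $w_k$ of the remaining chain lie in an interval of length $D=2\ln(2Z^2)$.

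For a finite sequence, call the smaller of its total increase and its total decrease its *reversal*. The total variation equals the absolute net change plus twice the reversal. By Lemma 2.6, the reversal of $(\rho_k)$ is at most $(p+1)D$. We have
$$\lambda_{k+1}-\lambda_k=(\rho_{k+1}-\rho_k)+(\rho_k-\rho_{k-1})-(\eta_{k+1}-\eta_k),$$
and $(\eta_k)$ has variation at most $D$. So the reversal of $(\lambda_k)$ is at most $(2p+3)D$. Since $0<h'\le1/2$, the variation of $(h(\lambda_k))$ is at most $\pi/2+(2p+3)D$.

Thus $T\le3\pi/2+(2p+3)D$. As $Z\ge4$, both $D$ and $3\pi/2$ are at most $5\ln Z$. Hence $T\le10(p+2)\ln Z$. $\square$

## 4 Further analysis

### 4.1 The example of Choo and Atkins

**Example 4.1** (See [6, Example 2] and [10, Example 4.1]) Let
$$K=\{x\in\mathbb R^2:x_1\ge2,\ 0\le x_2\le4\},\qquad f_1(x)=\frac{-x_1}{x_1+x_2-1},\qquad f_2(x)=\frac{-x_1}{x_1-x_2+3}.$$
Here $\kappa=25$, and $E$ consists of the two rays of $K$ with $x_2=0$ and $x_2=4$. Their multipliers are $1/3$ and $3$, respectively. Their images are two arcs with the common limit point $(-1,-1)$.

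As $f_1$ increases, $r$ runs from $1/5$ to $1$ on the first ray and from $1$ to $5$ on the second. By Lemma 2.4, the absolute slope of each arc is $r^2/\theta$. It rises from $3/25$ to $3$, drops to $1/3$, and rises again to $25/3$. Therefore
$$T=\Big(\arctan3-\arctan\tfrac3{25}\Big)+\Big(\arctan3-\arctan\tfrac13\Big)+\Big(\arctan\tfrac{25}3-\arctan\tfrac13\Big)\approx3.19 .$$

### 4.2 Sharpness of Theorem 3.1

**Theorem 4.2** *Let $j_1\ge1$ be odd, let $j_2\ge0$ be an integer, and let $2^{-j_2}\le\ln\kappa_0\le2^{j_2}$. Put $j=j_1+j_2$. There is a bicriteria problem* (VP) *on a polytope, with $n=2j+2$ and $p=4j+8$, such that $\kappa\le\kappa_0$,*
$$T\ge\tfrac17\,j_1\max\{1,\ln\kappa_0\},$$
*and every efficient solution is properly efficient with constant $13$.*

During the construction, we require positivity of the denominators only at finitely many points. A *configuration of order $j$* consists of a polytope $K\subset\mathbb R^{2j+2}$ given by $4j+3$ inequalities, affine functions $Q_1,P_1,Q_2,P_2$, marked points $x^0,\dots,x^N\in K$, and numbers $\theta_k>0$, such that:

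(i) $Q_1$ and $Q_2$ are positive at the marked points;

(ii) $f_1(x^k)$ strictly increases and $f_2(x^k)$ strictly decreases with $k$;

(iii) each pair $(x^k,\theta_k)$ satisfies (2.2).

Its *profile* is the sequence $(w_k,g_k)_{k=0}^N$, where $w_k=\ln\theta_k$ and $g_k=2\rho(x^k)-w_k$. In view of (2.3), $g_k$ plays the role of a logarithmic slope. Let $\mathcal P_j$ be the set of all limits of profiles, of a fixed length, of configurations of order $j$.

Multiplying $Q_1$ by $e^s$, $P_1$ by $e^t$, and all $\theta_k$ by $e^{s+t}$ gives another configuration. This adds $(s+t,s-t)$ to each term of the profile. Hence the set of profiles and the set $\mathcal P_j$ are invariant under translations of $\mathbb R^2$.

**Lemma 4.3** *Suppose that $(w_k,g_k)_{k=0}^N\in\mathcal P_j$ and $|g_k|\le-w_k$ for all $k$. Then, for every $\delta\in\mathbb R$, the sequence*
$$(w_0,g_0),\dots,(w_N,g_N),\ (-w_N,\delta-g_N),\dots,(-w_0,\delta-g_0) \tag{4.1}$$
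*belongs to $\mathcal P_{j+1}$.*

*Proof* A profile close to the given sequence satisfies the same inequalities after a small translation in $w$. Since $\mathcal P_{j+1}$ is closed under limits, we may assume that the sequence is itself the profile of a configuration. The hypothesis then reads
$$\theta_k\le r(x^k)\le1. \tag{4.2}$$

*Step 1: contraction.* For a small $\varepsilon>0$, replace $P_1$ by $\varepsilon P_1-Q_1$ and $P_2$ by $\varepsilon P_2+Q_2$. Both forms $\omega_i$ are multiplied by $\varepsilon$, so we obtain a configuration with the same profile. The points $f(x^k)$ tend to $(-1,1)$ as $\varepsilon\to0$. In particular, $P_1(x^k)<0<P_2(x^k)$.

*Step 2: two reflections.* Define
$$K'=\{(x,s,t):\ x\in K,\ \ 0\le s\le Q_2(x)-Q_1(x),\ \ 0\le t\le P_2(x)-P_1(x)\},$$
$$Q_1'=Q_1+s,\qquad P_1'=P_1+t,\qquad Q_2'=Q_2-s,\qquad P_2'=P_2-t .$$
The set $K'$ is a polytope with two more variables and four more inequalities. By (4.2) and Step 1, it contains the points $(x^k,0,0)$. For such a point, the left side of (2.2) at $(x,s,t)\in K'$ equals
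$$\omega_1(x^k,x)+\theta_k\omega_2(x^k,x)+s\big[\theta_kP_2(x^k)-P_1(x^k)\big]+t\big[Q_1(x^k)-\theta_kQ_2(x^k)\big].$$
This is nonnegative by (iii), Step 1 and (4.2).

The involution
$$(x,s,t)\mapsto\big(x,\ Q_2(x)-Q_1(x)-s,\ P_2(x)-P_1(x)-t\big)$$
maps $K'$ onto itself and interchanges $(Q_1',P_1')$ with $(Q_2',P_2')$. So the image of $(x^k,0,0)$ satisfies (2.2) with the multiplier $1/\theta_k$. Its quotient of denominators is $1/r(x^k)$, and its criterion vector is $(f_2(x^k),f_1(x^k))$, which is close to $(1,-1)$.

Mark the points $(x^k,0,0)$ in their original order, followed by their images in reverse order. We obtain a configuration of order $j+1$ whose profile is (4.1) with $\delta=0$.

*Step 3: bending.* Drop the primes. Put $c=\tanh(\delta/4)\in(-1,1)$ and replace $Q_1$ by $Q_1+cP_1$. This leaves $\omega_1$ unchanged and multiplies $r$ by $1+cf_1$. For small $\varepsilon$, this factor is positive at all marked points. The first criterion becomes $f_1/(1+cf_1)$, which preserves their order. Hence (i)–(iii) still hold, with the same multipliers.

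As $\varepsilon\to0$, the change in $g_k$ tends to $2\ln(1-c)$ on the first half and to $2\ln(1+c)$ on the second half. The difference of these numbers is $\delta$. After a translation, the profiles therefore converge to (4.1). $\square$

*Proof of Theorem 4.2* Call a sequence $(w_k,g_k)_{k=0}^N$ *admissible* if
$$|g_k-g_0|\le w_k-w_0\quad\text{and}\quad|g_N-g_k|\le w_N-w_k\qquad\text{for all }k. \tag{4.3}$$
Associate with it the translation-invariant quantities
$$W=w_N-w_0,\qquad G=g_N-g_0,\qquad V=\sum_{k=1}^N|g_k-g_{k-1}|.$$

*The doubling operation.* Translate an admissible sequence so that $w_N=g_N=0$. Then $|g_k|\le-w_k$, so Lemma 4.3 is applicable. The sequence (4.1) has
$$W'=2W,\qquad G'=2G+\delta,\qquad V'=2V+|\delta|. \tag{4.4}$$
It is again admissible provided that
$$|G+\delta|\le W. \tag{4.5}$$
Indeed, comparing a term with the endpoint in its own half gives the first inequality of (4.3). Comparing it with the other endpoint requires $|\delta-g_0-g_k|\le-w_0-w_k$. This follows from (4.5), since $g_0=-G$, $w_0=-W$ and $|g_k|\le-w_k$.

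*The initial configuration.* Put $W^*=\max\{1,\ln\kappa_0\}$ and $W_0=2^{-j}W^*\le1/2$. Let $K$ be the triangle with vertices $(-1,1)$, $(0,0)$ and $(1,-e^{-W_0})$. Let $Q_1=Q_2=1$ and $P_i(x)=x_i$. Mark two interior points on each of the two edges through the origin. The multipliers on these edges are $1$ and $e^{W_0}$. We get a configuration of order $0$ with the admissible profile
$$(0,0),\ (0,0),\ (W_0,-W_0),\ (W_0,-W_0).$$

*The first $j_1$ doublings.* Choose $\delta=-2G$ if $G\ne0$, and $\delta=W$ if $G=0$. Both choices satisfy (4.5), because $|G|\le W$. The first gives $G'=0$ and the second gives $G'=W'/2$. Initially $|G|=W$. So the two choices alternate, and $|\delta|\ge W$ at each step.

By (4.4), each step increases $V/W$ by at least $1/2$. As $j_1$ is odd, we end with
$$G=0,\qquad W=2^{-j_2}W^*\le1,\qquad V/W\ge j_1/2 .$$

*The last $j_2$ doublings.* There are two cases.

If $\ln\kappa_0\ge1$, take $\delta=0$ each time. Then $G$ stays equal to $0$, and the bound $|g_k-g_N|\le1$, which holds by (4.3), is preserved. At the end, $W+G=W^*=\ln\kappa_0$.

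If $\ln\kappa_0<1$, take $\delta=-G-W$ each time. This satisfies (4.5) and preserves $W+G$, which equals $2^{-j_2}\le\ln\kappa_0$. At the end $W=1$, so $|g_k-g_N|\le1$ by (4.3).

In both cases $V/W$ does not decrease. After a translation, we have an admissible sequence in $\mathcal P_j$ with
$$|g_k|\le1,\qquad V\ge\tfrac12j_1W^*,\qquad W+G\le\ln\kappa_0 .$$
By construction, its terms with indices $2i$ and $2i+1$ are equal, and every difference $w_{k+1}-w_k$ is $0$ or $W_0$. By (4.3), the numbers $\rho_k=(w_k+g_k)/2$ lie in $[\rho_0,\rho_N]$, an interval of length $(W+G)/2\le\frac12\ln\kappa_0$.

*The problem.* Take a configuration of order $j$ whose profile is close to this sequence. Below, $o(1)$ denotes errors which vanish as the profile approaches it. Let $r_-$ and $r_+$ be the least and greatest values of $r$ at the marked points. Add the five linear constraints
$$Q_2\ge\min_kQ_2(x^k),\qquad r_-Q_2\le Q_1\le r_+Q_2,\qquad P_1\le f_1(x^N)Q_1,\qquad P_2\le f_2(x^0)Q_2 .$$
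The new polytope has $4j+8$ constraints, and both denominators are positive on it. The marked points remain feasible and satisfy (2.2), so they form a chain. Moreover, $\kappa=r_+/r_-\le\kappa_0$ for a sufficiently close profile.

By (2.3), $\ln A(x^{2i},x^{2i+1})=g_{2i}+o(1)$. Since $h'\ge1/(2\cosh1)$ on $[-1,1]$, the triangle inequality gives
$$T\ge\frac{V}{2\cosh1}-o(1)\ge\frac{j_1W^*}{4\cosh1}-o(1).$$
As $4\cosh1<7$, the required lower bound holds for a sufficiently close profile.

*The Geoffrion constant.* By the last two added constraints and the efficiency of $x^0$, all values of $f_1$ lie in $[f_1(x^0),f_1(x^N)]$. Consider a chain $x,x'$ with
$$f_1(x^k)\le f_1(x)<f_1(x')\le f_1(x^{k+1}).$$
If $x$ or $x'$ has the same criterion vector as a marked point, replace it by that point; this does not change $A(x,x')$. Lemmas 2.4 and 2.5 then give
$$|\ln A(x,x')|\le\max\{|g_k|,|g_{k+1}|\}+3(w_{k+1}-w_k)+o(1)\le\tfrac52+o(1)<\ln13 .$$
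The ratio of an arbitrary chain $x,x'$ is a convex combination of such ratios, so it lies in $[1/13,13]$.

Finally, by compactness, each feasible $x$ admits an efficient $x'$ with $f(x')\le f(x)$. In a comparison with $\bar x\in E$, replacing $x$ by $x'$ does not decrease the gain or increase the loss. Hence every $\bar x\in E$ is properly efficient with constant $13$. $\square$

Let $T(p,\kappa_0)$ be the supremum of $T$ over all bicriteria problems (VP), in any number of variables, with at most $p$ constraints and $\kappa\le\kappa_0$.

**Corollary 4.4** *If $p\ge80$ and $2^{-p/8}\le\ln\kappa_0\le2^{p/8}$, then*
$$\frac{p\,(1+\ln\kappa_0)}{224}\le T(p,\kappa_0)\le17\,p\,(1+\ln\kappa_0).$$
*If $p\ge12$, then*
$$\frac{2^{p/4}}{112}\le T(p,+\infty)\le2^{p+1}\pi .$$

*Proof* The upper bounds follow from Theorem 3.1. For the first lower bound, apply Theorem 4.2 with $j_2=\lceil p/8\rceil$ and the largest odd $j_1\le p/4-2-j_2$. Then $j_1\ge p/8-5\ge p/16$. For the second, take $j_1=1$, $j_2=\lfloor p/4\rfloor-3$ and $\ln\kappa_0=2^{j_2}$. $\square$

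These examples have $n<p$. Hence the bound in Theorem 3.2 cannot be replaced by a polynomial in $n$ and $p$ alone.

### 4.3 Problems with more than two criteria

Let $m\ge3$. Let $\kappa$ be the largest spread of a pair of denominators, suppose that it is finite, and put $B=16(p+4)(1+\ln\kappa)$. A *section* of $f(E)$ is a subset obtained by fixing all coordinates but two. Its total curvature is defined by inscribed polygons, as in (2.1).

**Proposition 4.5** *Every section of $f(E)$ has total curvature at most $B$. Moreover, let $U\subset(0,1)^{m-1}$ be open, and let $\varphi:U\to(0,1)$ be a $C^2$ function whose graph lies in $f(E)$. If $M^{-1}\le-\partial_i\varphi\le M$ on $U$ for all $i$, then*
$$\int_U|\partial_i\partial_j\varphi|\le5M^4B\qquad(1\le i,j\le m-1).$$

*Proof* Fixing the values of $m-2$ criteria restricts $x$ to an affine subspace. The points of $E$ in this subspace are efficient for the remaining two criteria on its intersection with $K$. In affine coordinates, this intersection is given by $p$ inequalities. So the first assertion follows from Theorem 3.1.

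Short chords approximate tangents. Hence the integral of the absolute curvature over any disjoint $C^2$ arcs in a section is at most $B$.

Denote partial derivatives by subscripts. Using the sections in the coordinates $i,m$ and Fubini's theorem, we get $\int_U|\varphi_{ii}|/(1+\varphi_i^2)\le B$. Thus $\int_U|\varphi_{ii}|\le2M^2B$.

For $i\ne j$, the level curves of $\varphi$ in the coordinates $i,j$ also lie in sections. The formula for the curvature of a level curve, the coarea formula and Fubini's theorem give $\int_U R\le B$, where
$$R=\frac{|\varphi_j^2\varphi_{ii}-2\varphi_i\varphi_j\varphi_{ij}+\varphi_i^2\varphi_{jj}|}{\varphi_i^2+\varphi_j^2}.$$
Since $2\varphi_i\varphi_j/(\varphi_i^2+\varphi_j^2)\ge M^{-2}$, we have $|\varphi_{ij}|\le M^2(R+|\varphi_{ii}|+|\varphi_{jj}|)$. Integration completes the proof. $\square$

The set $U$ need not be connected, so the integral estimate applies to any number of smooth pieces at once. It does not count the creases between them.

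## 5 Concluding remarks and open questions

For two criteria, $p\ge80$ and $2^{-p/8}\le\ln\kappa\le2^{p/8}$, the worst-case total curvature of the efficient frontier has the exact order $p(1+\ln\kappa)$. Requiring a common Geoffrion constant of 13 does not improve this order. Thus uniform proper efficiency limits the size of the gain-to-loss ratios but not their oscillation. For integer data, the oscillation is polynomially bounded in the input length on every polyhedral constraint set.

We leave the following questions open.

(Q1) *What is the exact exponential growth rate of $T(p,+\infty)$?* Corollary 4.4 places the base between $2^{1/4}$ and $2$.

(Q2) *Is the bound in Theorem 3.2 of the right order jointly in $p$, $n$ and $H$?*

(Q3) *For fixed $m\ge3$, is the integral of the absolute Gauss–Kronecker curvature over the smooth $(m-1)$-dimensional part of $f(E)$ bounded by a polynomial in $p$ and $\ln\kappa$?*
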